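# Convergence of Implicit Gradient Play for Unregularized Games between Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many training problems are games that are convex–concave in the outputs of the competing networks but not in their weights. For networks of finite width, convergence of gradient dynamics to an exact Nash equilibrium has been proved for strongly convex–concave games, with a width cubic in the sample size. We remove both requirements. Starting from the output recursion of implicit gradient descent, we show that an implicit step stays in a fixed ball for every learning rate and every monotone game. Following this step with a growing learning rate gives a single-loop gradient method. Its weights converge to a Nash equilibrium, and its last-iterate residual is $\mathcal O(1/k)$. The width is independent of the accuracy and of the conditioning of the game. For $d\le n\le d^2$ random samples in dimension $d$, it is optimal up to a logarithmic factor. We also prove linear convergence of the plain implicit iteration in bilinear games, and apply the results to competitive physics-informed neural networks.

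## 1. Introduction

Neural networks are often trained against each other. One network proposes a solution, and another acts as a test function, a critic or a Lagrange multiplier. Examples include weak adversarial networks [1], competitive physics-informed neural networks (PINNs) [2] and adversarial estimators of conditional moment models [3].

On a finite sample, many such problems have the form
$$
\min_{w^1}\max_{w^2}\ \ell\big(u^1(w^1),u^2(w^2)\big),\tag{1.1}
$$
where $u^i(w^i)$ collects the outputs of network $i$ and $\ell$ is convex–concave. Each player sees only the gradient with respect to its own weights, in which the problem is neither convex nor concave.

For minimization, over-parameterization removes the difficulty caused by nonconvexity [4, 5, 6]. Games are harder, since gradient descent–ascent can cycle in (1.1) when $\ell$ is bilinear [7]. Patel and Vlatakis-Gkaragkounis [8] asked whether architecture, initialization and dynamics can jointly guarantee efficient convergence in neural min-max games. They gave a positive answer when $\ell$ consists of strongly convex and strongly concave terms with a bilinear coupling. Their width is $\widetilde\Omega(n^3/d)$ for $n$ samples in dimension $d$, which they contrast with linear width for minimization. To our knowledge, two questions have remained open:

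1. Can networks of one fixed width be trained to an exact equilibrium without strong convexity?
2. Do games need more width than regression?

The usual proofs keep the weights near initialization by bounding the length of the training path. Without strong convexity, this length has no uniform bound, even for linear models.

We use an idea of Xu, Du, Kong, Shan, Huang and Li [9], who analyzed implicit gradient descent for PINNs. They expand the outputs at the *new* iterate, so that the nonlinear remainder is controlled by the new residual. In a game, the same expansion shows that monotonicity fails only in proportion to the residual. A step with learning rate $\eta$ leaves a residual of order $1/\eta$, and its proximal term supplies strong monotonicity of the same order. One width therefore serves all learning rates, and this answers both questions.

### 1.1. Contributions

- We give a simultaneous, uncoupled, single-loop gradient method for Lipschitz monotone games between any number of networks. Its weights converge to a global Nash equilibrium, and its last-iterate residual is $\mathcal O(1/k)$. With restarts, it converges linearly in bilinear and in strongly monotone games.

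- The required width depends on the game only through the norm of an equilibrium. For $d\le n\le d^2$ spherical samples and bounded equilibrium outputs, width $\mathcal O(n)$ suffices at the standard output scale, and $\mathcal O((n/d)\log n)$ at a larger scale. Width $n/d$ is necessary.

- We prove that the plain implicit iteration converges linearly in bilinear games, under a condition that becomes stricter as the learning rate decreases. An exact cycle shows that this condition is sharp up to a constant among smooth parameterizations.

- We obtain a convergence theorem for competitive PINNs in which both networks have finite width.

### 1.2. Related Work

**Hidden games:** Games that are convex–concave after a change of variables were studied in [7]. Gradient descent–ascent converges under strict convexity and suitable initialization [10]. Other approaches use preconditioning [11, 12], surrogate losses [13], or regularization with two time scales [14]. They assume that the parameterization stays nondegenerate, which for a network has to be proved.

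**Games between networks:** The closest result is [8], with which we compare in Remark 3.2. The discriminator in [15] is linear. The guarantee in [3] concerns averaged iterates and contains an error that vanishes only at infinite width. Adversarial training of PINNs is studied through the tangent kernel in [16].

**Implicit and anchored methods:** For monotone operators, our algorithmic tools are classical. They are the proximal point method and its rate under an error bound [17, 18], the regularization path and anchoring [19, 20], the extragradient method [21], its anchored version [22], and the decrease of its residual [23]. Our contribution is to make them work for the non-monotone gradient field of a network. Lemma 3.3 is related to Polyak's theorem that a regular smooth image of a small ball is convex [24]. The output scale and paired initialization follow [5], and the Gram matrix estimates follow [6].

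### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes a universal constant, and $f\lesssim g$ means $f\le Cg$. Superscripts index players.

## 2. Preliminaries

There are $N$ players. Player $i$ has weights $w^i$, outputs $u^i(w^i)\in\mathbb R^{n_i}$ and a loss $\ell_i(u^1,\dots,u^N)$ that is differentiable in $u^i$. Put $n=\sum_in_i$, $w=(w^i)_i$, $u=(u^i)_i$ and
$$
F(u)=\big(\nabla_{u^i}\ell_i(u)\big)_{i\in[N]}\in\mathbb R^n .
$$

**Assumption 2.1.** The map $F$ is continuous and monotone, that is, $\langle F(u)-F(u'),u-u'\rangle\ge0$ for all $u,u'$. The set $S=\{u:F(u)=0\}$ is nonempty.

**Remark 2.1.** The assumption holds for every continuously differentiable convex–concave game with a saddle point. It implies that $\ell_i$ is convex in $u^i$. Hence a player who changes its outputs from $u^i$ to $\tilde u^i$ gains at most $\|F(u)\|\,\|\tilde u^i-u^i\|$.

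In particular, every point of
$$
\mathcal N=\{w:u(w)\in S\}
$$
is a global pure Nash equilibrium of the game in the weights. We write $\Delta(w)=\operatorname{dist}(w,\mathcal N)$. For linear rates only, we also use the error bound
$$
\gamma\operatorname{dist}(u,S)\le\|F(u)\|\qquad\text{for all }u.\tag{2.1}
$$
If $F$ is $\mu$-strongly monotone, (2.1) holds with $\gamma=\mu$. If $F$ is affine, as in a bilinear game, it holds with the least nonzero singular value of the linear part.

Player $i$ has a data matrix $X^i\in\mathbb R^{n_i\times d}$ with rows $x^i_p$, and uses the network
$$
u^i_p(w^i)=\frac{\alpha}{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big(\langle w^i_r,x^i_p\rangle\big).\tag{2.2}
$$
Here $\alpha>0$ is the output scale, whose standard value is $1$, and $m$ is even. For $r\le m/2$, we fix $a_r=1$ and $a_{r+m/2}=-1$, and draw $w^i_r(0)=w^i_{r+m/2}(0)$ independently from the standard Gaussian distribution. Thus $u(w(0))=0$. We define
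$$
R=\operatorname{dist}\big(u(w(0)),S\big),\qquad 
\chi_q=\max_{i}\max_{\|\xi\|=1}\|X^i\xi\|_q\quad(q=2,4),
$$
$$
H^i(\xi)=\operatorname{diag}\big(\sigma'(X^i\xi)\big)\,X^i(X^i)^T\operatorname{diag}\big(\sigma'(X^i\xi)\big),\qquad G_i^\infty=\mathbb E\,H^i(w^i_1(0)).
$$

**Assumption 2.2.** The activation $\sigma\in C^2(\mathbb R)$ is not a polynomial and satisfies $|\sigma'|,|\sigma''|\le1$. Moreover, $\lambda_0:=\min_i\lambda_{\min}(G_i^\infty)>0$.

The conditions on $\sigma$ hold for the hyperbolic tangent, logistic and softplus functions.

Let $D(w)$ be the transposed Jacobian of $u$, which is block diagonal, and let $G(w)=D(w)^TD(w)$ be the Gram matrix. The players' gradients with respect to their own weights form the field
$$
V(w)=D(w)F(u(w)).
$$
Implicit gradient play with learning rate $\eta$ is
$$
w(k+1)=w(k)-\eta V(w(k+1)).\tag{2.3}
$$

The scalar game $\min_x\max_y\gamma xy$ shows both its benefit and the difficulty. An explicit step multiplies $x^2+y^2$ by $1+\eta^2\gamma^2$, whereas an implicit step divides by this factor. The implicit iterates thus converge for all $\eta$. However, starting from the unit circle, their path has length
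$$
\frac{\eta\gamma}{\sqrt{1+\eta^2\gamma^2}-1}\ge\frac2{\eta\gamma},
$$
which is unbounded as $\gamma\to0$.

We therefore also consider a single implicit equation $w=z-\eta V(w)$, with a fixed anchor $z$ and an increasing learning rate. We spend one extragradient iteration on each value of $\eta$. Given $\Lambda>0$, set
$$
h=\frac1{4\Lambda},\qquad\eta_k=\frac{k+48}{48\Lambda},\qquad T_k(w)=V(w)+\frac{w-z}{\eta_k},
$$
and iterate from $v(0)=z$:
$$
\hat v(k)=v(k)-hT_k(v(k)),\qquad v(k+1)=v(k)-hT_k(\hat v(k)).\tag{2.4}
$$
Each player evaluates its own gradient twice per iteration. The method needs no matrix inversion and no target accuracy.

## 3. Main Results

We begin with the dynamics of the outputs. Define the remainder
$$
I(w,w')=u(w')-u(w)-D(w)^T(w'-w).\tag{3.1}
$$

**Lemma 3.1.** The iteration (2.3) satisfies
$$
u(w(k+1))+\eta\,G(w(k+1))\,F\big(u(w(k+1))\big)=u(w(k))-I\big(w(k+1),w(k)\big).\tag{3.2}
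$$
Under Assumption 2.1, for all $w,w'$,
$$
\langle V(w)-V(w'),w-w'\rangle\ge\langle F(u(w)),I(w,w')\rangle+\langle F(u(w')),I(w',w)\rangle.\tag{3.3}
$$

**Remark 3.1.** For $F(u)=u-y$, formula (3.2) is the recursion of [9, Lemma 3.1]. Inequality (3.3) applies the same expansion at two points. Each remainder is multiplied by the residual at its own base point, and no derivative of $F$ appears.

Over-parameterization controls the Gram matrix and the remainder.

**Lemma 3.2.** Under Assumption 2.2, for all $w,w'$,
$$
\|D(w)\|\le\alpha\chi_2,\qquad\|D(w)-D(w')\|\le\frac{\alpha\chi_4^2}{\sqrt m}\|w-w'\|.
$$
If $m\ge16\chi_2^2\lambda_0^{-1}\log(n/\delta)$, then $\lambda_{\min}(G(w(0)))\ge\alpha^2\lambda_0/2$ with probability at least $1-\delta$.

The next five lemmas use only Assumption 2.1 and the following condition. They apply to any continuously differentiable parameterization.

**Condition 1:** There are $s,\beta>0$ such that $\lambda_{\min}(G(w(0)))\ge4s^2$ and $D$ is $\beta$-Lipschitz on
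$$
\mathcal B=\{w:\|w-w(0)\|\le\rho\},\qquad\rho=s/\beta.
$$

We measure the nonlinearity by
$$
\varepsilon=\frac{\beta R}{s^2}.
$$
On the event of Lemma 3.2, Condition 1 holds with
$$
s^2=\frac{\alpha^2\lambda_0}8,\qquad\beta=\frac{\alpha\chi_4^2}{\sqrt m},\qquad\varepsilon=\frac{8\chi_4^2R}{\alpha\lambda_0\sqrt m}.\tag{3.4}
$$

**Lemma 3.3.** For $w,w'\in\mathcal B$, we have $s\|F(u(w))\|\le\|V(w)\|$ and
$$
\langle V(w)-V(w'),w-w'\rangle\ge-\frac{\|V(w)\|+\|V(w')\|}{2\rho}\|w-w'\|^2.\tag{3.5}
$$
For $w^*\in\mathcal N\cap\mathcal B$ and $g=\eta V(w)$ with any $\eta>0$,
$$
\|w+g-w^*\|^2\ge\|g\|^2+\Big(1-\frac{\|g\|}\rho\Big)\|w-w^*\|^2.\tag{3.6}
$$
Moreover,
$$
\min\big\{\Delta(w),\ \rho-\|w-w(0)\|\big\}\le\frac{\operatorname{dist}(u(w),S)}s.\tag{3.7}
$$
In particular, $\Delta(w(0))\le R/s=\varepsilon\rho$ if $\varepsilon<1$.

The learning rate enters (3.6) only through the step $g$. This gives a bound on the implicit step that is uniform in $\eta$.

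**Lemma 3.4.** Let $\|z-w(0)\|\le\rho/2$ and $\Delta(z)<\rho/2$. For every $\eta>0$, the equation $w=z-\eta V(w)$ has exactly one solution $J_\eta(z)$ within distance $\rho/2$ of $z$, and
$$
\|J_\eta(z)-z\|=\eta\|V(J_\eta(z))\|\le\Delta(z).\tag{3.8}
$$
If $\varepsilon<1/2$, then $\mathcal N$ has a unique point $w^\dagger$ closest to $w(0)$, and $J_\eta(w(0))\to w^\dagger$ as $\eta\to\infty$.

From now on, (2.3) means $w(k+1)=J_\eta(w(k))$. Under an error bound, these steps can be repeated indefinitely.

**Lemma 3.5.** Suppose that (2.1) holds, put $\theta=\eta\gamma s^2$, and assume $\varepsilon\le\min\{1,\theta\}/32$. Then (2.3) is well defined and converges to a point of $\mathcal N$, with
$$
\Delta(w(k))^2\le\Big(1+\frac{\theta^2}2\Big)^{-k}\frac{R^2}{s^2}.\tag{3.9}
$$

The explicit method (2.4) needs no error bound. Its iterates remain approximate implicit steps, so (3.6) applies to them as well.

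**Lemma 3.6.** Let $V$ be $\Lambda$-Lipschitz on $\mathcal B$, and let $\|z-w(0)\|+5\Delta(z)\le\rho$. Then (2.4) satisfies, for all $k\ge0$,
$$
\|v(k)-z\|\le3\Delta(z),\qquad\|V(v(k))\|\le\frac{96\Lambda\,\Delta(z)}{k+48}.\tag{3.10}
$$

A *round* consists of $K$ iterations of (2.4). The restarted method begins with $z_0=w(0)$, and takes $z_{j+1}$ to be the last iterate of the round anchored at $z_j$.

**Lemma 3.7.** Let $V$ be $\Lambda$-Lipschitz on $\mathcal B$, and let $\varepsilon\le1/10$. With the anchor $z=w(0)$, we have $v(k)\to w^\dagger$. If (2.1) holds and $K=\lceil192\Lambda/(\gamma s^2)\rceil$, then the restarted method converges to a point of $\mathcal N$, and
$$
\operatorname{dist}(u(z_j),S)\le2^{-j}R.\tag{3.11}
$$

Inserting (3.4) into these lemmas gives the main result.

**Theorem 3.1.** Let Assumption 2.2 hold, and let
$$
m\ge\frac{16\chi_2^2}{\lambda_0}\log\frac n\delta.\tag{3.12}
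$$
With probability at least $1-\delta$, the following statements hold simultaneously for all games that satisfy Assumption 2.1 and
$$
m\ge\Big(\frac{80\chi_4^2R}{\alpha\lambda_0}\Big)^2.\tag{3.13}
$$

(i) The set $\mathcal N$ has a unique point $w^\dagger$ closest to $w(0)$. For every $\eta>0$, one implicit step gives
$$
\|F(u(w(1)))\|\le\frac{8R}{\alpha^2\lambda_0\eta}.
$$

(ii) If $F$ is $L$-Lipschitz, then (2.4) with $z=w(0)$ and $\Lambda=2L\alpha^2\chi_2^2$ converges to $w^\dagger$, and
$$
\|F(u(v(k)))\|\le\frac{1536\,\chi_2^2}{\lambda_0}\cdot\frac{LR}{k+48}\qquad\text{for all }k\ge0.
$$

(iii) If $F$ is $L$-Lipschitz and (2.1) holds, then the restarted method satisfies (3.11), with the same $\Lambda$ and $K=\lceil3072L\chi_2^2/(\gamma\lambda_0)\rceil$.

(iv) Suppose that (2.1) holds and that, with $\theta=\eta\gamma\alpha^2\lambda_0/8$,
$$
m\ge\Big(\frac{256\chi_4^2R}{\alpha\lambda_0}\Big)^2\max\{1,\theta^{-2}\}.
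$$
Then implicit gradient play (2.3) converges to a point of $\mathcal N$ at the rate (3.9).

For generic data, the two width requirements cannot be substantially weakened.

**Corollary 3.1.** Fix $N$, $\delta$ and $\sigma$. Suppose that each player has $n/N$ independent uniform samples on the unit sphere, where $d\le n/N\le d^2$. With probability tending to one as $d\to\infty$, conditions (3.12) and (3.13) hold whenever
$$
m\ge c\max\Big\{\frac nd\log n,\ \frac{R^2}{\alpha^2}\Big\},
$$
where $c$ depends only on $N,\delta,\sigma$.

Conversely, let $R>0$ and suppose that $\mathcal N\neq\emptyset$ for every game satisfying Assumption 2.1 with $\operatorname{dist}(0,S)\le R$. Then $m\ge n/(Nd)$. If $|\sigma|\le1$, then also $m\ge R^2/\alpha^2$.

**Remark 3.2.** For $\mu$-strongly convex–concave games with bilinear coupling, [8] requires a width cubic in $n$, and its iteration bound contains the factor $(L/\mu)^3$. Theorem 3.1 allows $\mu=0$, arbitrary monotone coupling and any number of players. For $\mu>0$, part (iii) is linear in $L/\mu$. In Corollary 3.1, bounded equilibrium outputs give $R^2=\mathcal O(n)$. The width is then $\mathcal O(n)$ for $\alpha=1$ and $\mathcal O((n/d)\log n)$ for $\alpha=\sqrt d$. The designs differ: [8] trains both layers by alternating updates, while we train the first layer from a paired initialization.

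**Remark 3.3.** The order $LR/k$ is optimal for deterministic first-order methods in high dimension, even when the players control their outputs directly [22]. Part (ii) loses only the factor $\chi_2^2/\lambda_0$, which bounds the condition number of the limiting Gram matrix.

**Remark 3.4.** Constraints on the outputs, such as probability simplices, can be included. Let $Q$ be a product of closed convex sets, one per player, with projection $\Pi_Q$. Introduce multipliers $\zeta\in\mathbb R^n$ and set
$$
\widetilde F(u,\zeta)=(F(u)+p,\ \zeta-p),\qquad p=u+\zeta-\Pi_Q(u+\zeta).
$$
The added terms form the saddle operator of the smooth convex–concave function $\frac12\operatorname{dist}(u+\zeta,Q)^2-\frac12\|\zeta\|^2$. Hence $\widetilde F$ is monotone. It vanishes exactly when $u\in Q$ and $\zeta=-F(u)$ is normal to $Q$ at $u$, which characterizes the constrained equilibria. Representing $\zeta$ as $2s$ times a new weight vector preserves Condition 1.

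## 4. Examples

### 4.1. A Cycle of the Implicit Iteration

Lemma 3.5 requires less nonlinearity when the learning rate is small. This requirement is sharp up to a constant.

**Proposition 4.1.** For every sufficiently small $\eta>0$, the bilinear game $\ell=\langle u^1,u^2\rangle$ on $\mathbb R^2\times\mathbb R^2$ has a smooth parameterization and an initialization with the following properties. Condition 1 holds with $\varepsilon\le C\theta$, where $\theta=\eta/16$. Yet (2.3) satisfies $\|F(u(w(k)))\|=\sqrt2$ for all $k$.

Thus no fixed bound on $\varepsilon$ makes the plain iteration converge at all learning rates. The anchored method needs only $\varepsilon\le1/10$. Cycling of the proximal point method in general nonconvex–nonconcave problems is known [25]. Here the game is bilinear and the parameterization is arbitrarily close to the identity.

### 4.2. Competitive PINNs

For a linear PDE, the interior and boundary residuals of a two-layer PINN have the form
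$$
u^1_p(w^1)=\frac1{\sqrt m}\sum_{r=1}^ma_r\psi_p(w_r^1)-f_p.
$$
Here $\psi_p(\xi)$ is the differential or boundary operator applied to $x\mapsto\sigma(\langle\xi,x\rangle)$ at the $p$-th collocation point. A competitive PINN [2] plays the game $\min\max\langle u^1,u^2\rangle$ against a discriminator $u^2$, which we take of the form (2.2). Both networks use the paired initialization.

Assume that $f\ne0$ and that each $\psi_p\in C^2$ has polynomially bounded derivatives. This holds for $\sigma=\tanh$. Assume also that $\big(\mathbb E\langle\nabla\psi_p,\nabla\psi_q\rangle\big)_{p,q}$ and $G_2^\infty$ are positive definite, with condition numbers $\kappa_1$ and $\kappa_2$. For the heat equation, [9, Lemma 3.2] gives sufficient conditions for the first matrix. Choose $\alpha$ so that the first matrix and $\alpha^2G_2^\infty$ have the same least eigenvalue $\lambda$.

**Corollary 4.1.** Take $\Lambda=4\lambda\sqrt{\kappa_1\kappa_2}$ and $K=\lceil6144\sqrt{\kappa_1\kappa_2}\rceil$. With probability tending to one as $m\to\infty$, the restarted method converges, and its PDE residual satisfies $\|u^1(z_j^1)\|\le2^{-j}\|f\|$ for all $j$.

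With a well-conditioned discriminator, a round thus takes $\mathcal O(\sqrt{\kappa_1})$ iterations. Fixed-step gradient descent on the linearized least-squares loss can need order $\kappa_1$ iterations to halve the residual. This supports the motivation in [2] that a game avoids squaring the condition number.

## 5. Conclusion and Discussion

Two-layer networks of a fixed width can be trained to an exact Nash equilibrium of a Lipschitz monotone game. Neither strong convexity nor cubic width is needed. The argument rests on (3.5), which bounds the failure of monotonicity by the size of the gradient field.

The results concern finite samples, exact gradients, smooth activations and weights near initialization. They require monotonicity in the outputs, and so do not cover general generative adversarial networks. Proposition 4.1 concerns smooth parameterizations in general. We have not proved that the factor $\theta^{-2}$ in Theorem 3.1(iv) is necessary for randomly initialized networks.

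## 6. Appendix

### 6.1. Proof of Lemma 3.1

Take $w=w(k+1)$ and $w'=w(k)$ in (3.1). Since $w'-w=\eta D(w)F(u(w))$, this gives (3.2).

For arbitrary $w,w'$, definition (3.1) gives
$$
\langle V(w),w-w'\rangle=\langle F(u(w)),u(w)-u(w')\rangle+\langle F(u(w)),I(w,w')\rangle.
$$
Add the identity with $w$ and $w'$ exchanged, and use the monotonicity of $F$. ∎

### 6.2. Proof of Lemma 3.2

Since $D$ is block diagonal, it suffices to treat one player, whose index we omit. We have
$$
G(w)=\frac{\alpha^2}m\sum_{r=1}^mH(w_r),\qquad0\preceq H(w_r)\preceq\chi_2^2\,\mathrm{Id}.
$$
Hence $\|D(w)\|\le\alpha\chi_2$. For unit vectors $y$ and $\xi=(\xi_r)_r$, the Hölder and Cauchy–Schwarz inequalities give
$$
\begin{aligned}
\langle\xi,(D(w)-D(w'))y\rangle
&\le\frac\alpha{\sqrt m}\sum_r\sum_p|y_p|\,|\langle w_r-w'_r,x_p\rangle|\,|\langle\xi_r,x_p\rangle|\\
&\le\frac\alpha{\sqrt m}\sum_r\|X(w_r-w_r')\|_4\|X\xi_r\|_4
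\le\frac{\alpha\chi_4^2}{\sqrt m}\|w-w'\|.
\end{aligned}
$$

We use the matrix Chernoff inequality [26]. Let $Y$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $B$, with $\lambda_{\min}(\mathbb EY)\ge\mu$. Then
$$
\mathbb P\big(\lambda_{\min}(Y)\le\mu/2\big)\le q\,e^{-\mu/(8B)}.
$$
Apply this to $Y=\sum_{r\le m/2}H(w_r(0))$, with $\mu=m\lambda_0/2$ and $B=\chi_2^2$. Since $G(w(0))=2\alpha^2Y/m$, a union bound over the players bounds the failure probability by $n\exp(-m\lambda_0/(16\chi_2^2))\le\delta$. ∎

### 6.3. Proof of Lemma 3.3

On $\mathcal B$, the least singular value of $D$ is at least $2s-\beta\rho=s$. Thus $s\|F(u(w))\|\le\|V(w)\|$. Taylor's formula gives $\|I(w,w')\|\le\frac\beta2\|w-w'\|^2$, so (3.3) implies (3.5).

Since $V(w^*)=0$, inequality (3.5) gives
$$
2\langle g,w-w^*\rangle\ge-\frac{\|g\|}\rho\|w-w^*\|^2.
$$
Expanding the square yields (3.6).

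For (3.7), let $y\in S$ be closest to $u(w)$, and put $b=\|y-u(w)\|/s$. We may assume $b<\rho-\|w-w(0)\|$. Consider
$$
\dot\xi=D(\xi)G(\xi)^{-1}\big(y-u(w)\big),\qquad\xi(0)=w.
$$
The speed is at most $b$ in $\mathcal B$, so the solution exists and remains in $\mathcal B$ on $[0,1]$. Along it, $\frac d{dt}u(\xi)=y-u(w)$. Hence $u(\xi(1))=y$ and $\Delta(w)\le b$. ∎

### 6.4. Proof of Lemma 3.4

Let $w^*\in\mathcal N$ be closest to $z$. Both $w^*$ and the closed ball $U$ of radius $\rho/2$ around $z$ lie in $\mathcal B$.

**Existence.** By Brouwer's theorem, the map $w\mapsto\Pi_U(z-\eta V(w))$ has a fixed point in $U$. It satisfies $w=z-t\eta V(w)$ for some $t\in(0,1]$, where $t<1$ is possible only on the boundary of $U$. Apply (3.6) with $g=t\eta V(w)=z-w$. Since $\|g\|\le\rho/2$, we obtain
$$
\|z-w\|\le\|z-w^*\|=\Delta(z)<\rho/2.
$$
Therefore $t=1$, and (3.8) holds.

**Uniqueness.** If $w,w'\in U$ are two solutions, then $\eta\|V(w)\|$ and $\eta\|V(w')\|$ are at most $\rho/2$. By (3.5),
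$$
\|w-w'\|^2=-\eta\langle V(w)-V(w'),w-w'\rangle\le\tfrac12\|w-w'\|^2.
$$
Hence $w=w'$.

**The limit.** Put $b=\Delta(w(0))<\rho/2$, and let $w^\dagger$ be any limit point of $J_\eta(w(0))$ as $\eta\to\infty$. By (3.8), $\|w^\dagger-w(0)\|\le b$ and $V(w^\dagger)=0$. Thus $w^\dagger\in\mathcal N$.

For any $y\in\mathcal N\cap\mathcal B$, apply (3.5) to $J_\eta(w(0))$ and $y$, multiply by $\eta$, and pass to the limit. This gives
$$
\langle w^\dagger-w(0),\,y-w^\dagger\rangle\ge-\frac b{2\rho}\|y-w^\dagger\|^2.\tag{6.1}
$$
Consequently,
$$
\|y-w(0)\|^2\ge\|w^\dagger-w(0)\|^2+\tfrac12\|y-w^\dagger\|^2.
$$
Points outside $\mathcal B$ are farther than $b$ from $w(0)$. So $w^\dagger$ is the unique closest point of $\mathcal N$, and all limit points coincide. ∎

### 6.5. Proof of Lemma 3.5

Write $\Delta_k=\Delta(w(k))$. We prove by induction that
$$
\Delta_k\le\Delta_0,\qquad\sum_{j<k}\|w(j+1)-w(j)\|\le4(1+\theta^{-1})(\Delta_0-\Delta_k).\tag{6.2}
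$$
Assume (6.2) at step $k$. Since $\Delta_0\le\varepsilon\rho$, we have $\|w(k)-w(0)\|\le\rho/4$ and $\Delta_k\le\rho/32$. Lemma 3.4 defines $w(k+1)$. With $g=\eta V(w(k+1))$, it gives
$$
\|g\|\le\Delta_k,\qquad\Delta_{k+1}\le2\Delta_0<\rho-\|w(k+1)-w(0)\|.
$$
Therefore (3.7) and (2.1) imply
$$
\Delta_{k+1}\le\frac{\|V(w(k+1))\|}{\gamma s^2}=\frac{\|g\|}\theta.\tag{6.3}
$$

Apply (3.6) at $w(k+1)$, with $w^*\in\mathcal N$ closest to $w(k)$. We obtain
$$
\Delta_k^2\ge\|g\|^2+\Delta_{k+1}^2-\frac{\|g\|\Delta_{k+1}^2}\rho.
$$
By (6.3) and $\Delta_{k+1}\le2\varepsilon\rho$, the last fraction is at most $2\varepsilon\|g\|^2/\theta\le\|g\|^2/2$. Hence
$$
\Delta_k^2-\Delta_{k+1}^2\ge\frac{\|g\|^2}2\ge\frac{\theta^2}2\Delta_{k+1}^2.\tag{6.4}
$$
Also, $\Delta_k\le\Delta_{k+1}+\|g\|\le(1+\theta^{-1})\|g\|$. It follows that
$$
\|g\|^2\le4\Delta_k(\Delta_k-\Delta_{k+1})\le4(1+\theta^{-1})\|g\|(\Delta_k-\Delta_{k+1}).
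$$
This proves (6.2) at step $k+1$.

Now (6.4) gives (3.9). The path has finite length by (6.2), so it converges, and its limit lies in the closed set $\mathcal N$. ∎

### 6.6. Proof of Lemma 3.6

Let $b=\Delta(z)$, and let $w^*\in\mathcal N$ be closest to $z$. The ball of radius $5b$ around $z$ lies in $\mathcal B$. Define
$$
g_k=\eta_kV(v(k)),\qquad e_k=v(k)-z+g_k=\eta_kT_k(v(k)).
$$
The vector $e_k$ is the error in the implicit equation with learning rate $\eta_k$. We claim that
$$
\|e_k\|\le b,\qquad\|g_k\|\le2b.\tag{6.5}
$$
These bounds imply (3.10). They hold for $k=0$, because $e_0=g_0=(V(z)-V(w^*))/\Lambda$. Assume that they hold at step $k$, and abbreviate
$$
T=T_k(v(k)),\quad\hat T=T_k(\hat v(k)),\quad T^+=T_k(v(k+1)),\quad\nu_k=h/\eta_k\le\tfrac14.
$$

**Step 1: the iteration stays in $\mathcal B$.** The map $hT_k$ is $\frac12$-Lipschitz on $\mathcal B$. We have $\|v(k)-z\|\le3b$ and $\|\hat v(k)-v(k)\|\le\nu_kb$, so $\hat v(k)\in\mathcal B$. Therefore
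$$
\|\hat T-T\|\le\tfrac12\|T\|,\qquad\|v(k+1)-v(k)\|\le\tfrac32\nu_kb,
$$
and $v(k+1)\in\mathcal B$. Since $\eta_k\Lambda\nu_k=1/4$,
$$
\eta_k\|V(\hat v(k))\|\le3b,\qquad\eta_k\|V(v(k+1))\|\le3b.\tag{6.6}
$$

**Step 2: the error contracts.** By (3.5), (6.5), (6.6) and $b\le\rho/5$,
$$
\langle T^+-T,\,v(k+1)-v(k)\rangle\ge\frac1{\eta_k}\Big(1-\frac{5b}{2\rho}\Big)h^2\|\hat T\|^2\ge\frac{h^2}{2\eta_k}\|\hat T\|^2.
$$
Thus $2\langle T-T^+,\hat T\rangle\ge\nu_k\|\hat T\|^2$. The Lipschitz bound also gives $\|T^+-\hat T\|\le\frac12\|T-\hat T\|$. As in [23], we expand
$$
\begin{aligned}
\|T\|^2-\|T^+\|^2&=2\langle T-T^+,\hat T\rangle+\|T-\hat T\|^2-\|T^+-\hat T\|^2\\
&\ge\nu_k\|\hat T\|^2+\tfrac34\|T-\hat T\|^2\ \ge\ \tfrac{\nu_k}2\|T\|^2.
\end{aligned}
$$
Hence $\|T^+\|\le(1-\nu_k/4)\|T\|$.

**Step 3: the learning rate increases.** Since $\eta_{k+1}-\eta_k=\nu_k\eta_k/12$,
$$
e_{k+1}=\eta_kT^++\frac{\nu_k}{12}\,\eta_kV(v(k+1)).
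$$
Step 2 and (6.6) give
$$
\|e_{k+1}\|\le(1-\nu_k/4)\,b+\nu_kb/4=b.
$$
By (6.6), we also have $\|g_{k+1}\|\le4b\le\rho$. Thus (3.6) yields
$$
\|g_{k+1}\|\le\|v(k+1)+g_{k+1}-w^*\|=\|z+e_{k+1}-w^*\|\le2b.
$$
This completes the induction. ∎

### 6.7. Proof of Lemma 3.7

Let $b=\Delta(w(0))\le\rho/10$.

**Fixed anchor.** We keep the notation of Section 6.6, with $z=w(0)$. Expanding (2.4) gives
$$
\|v(k+1)-w^\dagger\|^2=\|v(k)-w^\dagger\|^2-2h\langle\hat T,\hat v(k)-w^\dagger\rangle+h^2\big(\|\hat T-T\|^2-\|T\|^2\big).
$$
The last term is at most $-\frac34\|\hat v(k)-v(k)\|^2$.

By (6.6), every limit point of $\hat v(k)$ lies in $\mathcal N\cap\mathcal B$. Compactness and (6.1) imply
$$
\langle w^\dagger-w(0),\hat v(k)-w^\dagger\rangle\ge-\frac b{2\rho}\|\hat v(k)-w^\dagger\|^2-o(1).
$$
Together with (3.5) and (6.6), this gives
$$
\eta_k\langle\hat T,\hat v(k)-w^\dagger\rangle\ge\Big(1-\frac{3b}{2\rho}-\frac b{2\rho}\Big)\|\hat v(k)-w^\dagger\|^2-o(1).
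$$
The coefficient is at least $1/2$. Therefore
$$
\begin{aligned}
\|v(k+1)-w^\dagger\|^2&\le\|v(k)-w^\dagger\|^2-\nu_k\|\hat v(k)-w^\dagger\|^2-\tfrac34\|\hat v(k)-v(k)\|^2+o(\nu_k)\\
&\le(1-\nu_k/2)\|v(k)-w^\dagger\|^2+o(\nu_k).
\end{aligned}
$$
Since $\sum_k\nu_k=\infty$, we conclude that $v(k)\to w^\dagger$.

**Restarts.** We prove by induction that
$$
\Delta(z_j)\le2^{-j}b,\qquad\|z_j-w(0)\|\le6b(1-2^{-j}).
$$
Under these bounds, Lemma 3.6 applies to $z_j$. It gives $\|z_{j+1}-z_j\|\le3\cdot2^{-j}b$, which proves the second bound at $j+1$. By the choice of $K$,
$$
\frac{\operatorname{dist}(u(z_{j+1}),S)}s\le\frac{\|V(z_{j+1})\|}{\gamma s^2}\le2^{-j-1}b.
$$
Since $\rho-\|z_{j+1}-w(0)\|\ge2\rho/5>b$, inequality (3.7) proves the first bound at $j+1$. The last display and $sb\le R$ give (3.11). The increments of $z_j$ are summable, so $z_j$ converges to a point of $\mathcal N$. ∎

### 6.8. Proof of Theorem 3.1

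We work on the event of Lemma 3.2, which does not depend on the game. By (3.4) and (3.13), $\varepsilon\le1/10$. Lemmas 3.3 and 3.4 give $w^\dagger$ and
$$
\|F(u(w(1)))\|\le\frac{\Delta(w(0))}{\eta s}\le\frac R{\eta s^2}.
$$
This proves (i).

Suppose that $F$ is $L$-Lipschitz, and put $\bar s=\alpha\chi_2\ge2s$. Since $w^\dagger\in\mathcal B$, we have $\|F(u(w))\|\le2L\bar s\rho$ on $\mathcal B$. The Lipschitz constant of $V$ on $\mathcal B$ is therefore at most
$$
L\bar s^2+2\beta L\bar s\rho=L\bar s^2+2L\bar ss\le2L\bar s^2=\Lambda.
$$
Lemma 3.6 gives
$$
\|F(u(v(k)))\|\le\frac{96\Lambda R}{s^2(k+48)},\qquad\frac\Lambda{s^2}=\frac{16L\chi_2^2}{\lambda_0}.
$$
With Lemma 3.7, this proves (ii) and (iii). The width condition in (iv) is exactly $\varepsilon\le\min\{1,\theta\}/32$, so Lemma 3.5 applies. ∎

### 6.9. Proof of Corollary 3.1

Fix a player. Its samples are the normalized rows of a standard Gaussian matrix $\Gamma\in\mathbb R^{n_i\times d}$. With probability tending to one, all rows of $\Gamma$ have norm at least $\sqrt d/2$.

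Chevet's inequality [27, Section 8.7] states that
$$
\mathbb E\max_{\|\xi\|=1}\|\Gamma\xi\|_q\lesssim\sqrt d+\mathbb E\|g\|_q\qquad(q\ge2),
$$
where $g$ is standard Gaussian in $\mathbb R^{n_i}$. The maximum is a $1$-Lipschitz function of $\Gamma$. Gaussian concentration thus gives, with probability tending to one,
$$
\chi_2\lesssim1+\sqrt{n_i/d},\qquad\chi_4\lesssim1+n_i^{1/4}/\sqrt d\lesssim1.
$$

Let $c_k$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis. Then
$$
G_i^\infty=\sum_{k\ge0}c_k^2\,\big(\langle x_p^i,x_q^i\rangle^{k+1}\big)_{p,q},
$$
and each summand is positive semidefinite. Since $\sigma$ is not a polynomial, $c_k\ne0$ for some $k\ge4$. With probability tending to one, all inner products of distinct samples are $\mathcal O(\sqrt{\log d/d})$. The off-diagonal absolute row sums of the $k$-th matrix are then $\mathcal O(d^2(\log d/d)^{5/2})=o(1)$. Hence $\lambda_0\ge c_k^2/2$, which proves the first assertion.

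For the converse, consider the regression games $F(u)=u-y$ with $\|y\|\le R$. If $md<n/N$, the range of the continuously differentiable map $u$ has measure zero, so some such $y$ is not attained. If $|\sigma|\le1$, every output is bounded by $\alpha\sqrt m$. Attaining $y=(R,0,\dots,0)$ then requires $m\ge R^2/\alpha^2$. ∎

### 6.10. Proof of Proposition 4.1

Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth real function $\psi$ with compact support in $(1/2,2)$, such that $\psi(1)=0$ and $\psi'(1)=1$. Write $\eta=2\sin\varphi$ with $\varphi>0$ small, and put $t=2\tan\varphi$. Define
$$
u^1(x)=xe^{\mathrm it\psi(|x|)},\qquad u^2(y)=y,\qquad w(0)=(1,y_0),\qquad y_0=\sin\varphi-\mathrm i\cos\varphi.
$$
Here $S=\{0\}$, $\gamma=1$ and $R=\sqrt2$. The Jacobian is within $Ct$ of the identity and is $Ct$-Lipschitz. Condition 1 therefore holds with $s=1/4$ and $\beta=Ct$. Since $t\le2\eta$, we have $\varepsilon\lesssim\theta$.

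The payoff $\operatorname{Re}(u^1(x)\bar y)$ is invariant under simultaneous rotations of $x$ and $y$, so $V$ commutes with these rotations. Differentiation at $x=1$ gives
$$
V(1,y)=(y+t\operatorname{Im}y,\ -1).
$$
We have $t\operatorname{Im}y_0=-\eta$ and $y_0-\eta=-\sin\varphi-\mathrm i\cos\varphi$. Thus
$$
w(0)+\eta V(w(0))=\big(1+\eta(y_0-\eta),\ y_0-\eta\big)=e^{-2\mathrm i\varphi}w(0).
$$
It follows that $w(k)=e^{2\mathrm ik\varphi}w(0)$ solves (2.3). For small $\eta$, the radius $\rho$ is large enough that Lemma 3.4 identifies $w(k+1)$ with $J_\eta(w(k))$. Finally, $\|F(u(w(k)))\|=\|w(k)\|=\sqrt2$. ∎

### 6.11. Proof of Corollary 4.1

Here $F(u)=(u^2,-u^1)$, so $S=\{0\}$, $\gamma=1$ and $R=\|f\|$. Choose
$$
s^2=\lambda/8,\qquad\rho=10R/s,\qquad\beta=s/\rho.
$$
These numbers do not depend on $m$, and $\varepsilon=1/10$. By the law of large numbers, the $i$-th block of $G(w(0))$ has its spectrum in $[\lambda/2,\,2\kappa_i\lambda]$ with probability tending to one.

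The derivatives of $\psi_p$ grow polynomially. The Lipschitz constant of $D$ on $\mathcal B$ is therefore at most
$$
\frac c{\sqrt m}\Big(1+\rho+\max_r\|w_r^1(0)\|\Big)^c,
$$
with $c$ independent of $m$. This tends to zero in probability, because the maximum is $\mathcal O(\sqrt{\log m})$. Hence Condition 1 holds with probability tending to one.

On this event, the blocks of $D$ satisfy $\|D_i\|\le\sqrt{2\kappa_i\lambda}+s\le5s\sqrt{\kappa_i}$ on $\mathcal B$. Since $V=(D_1u^2,-D_2u^1)$, its Lipschitz constant on $\mathcal B$ is at most
$$
25s^2\sqrt{\kappa_1\kappa_2}+\beta\big(R+5s\rho\sqrt{\kappa_1\kappa_2}\big)\le32s^2\sqrt{\kappa_1\kappa_2}=\Lambda.
$$
The conclusion follows from Lemma 3.7. ∎
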